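# PAC Learning Under Heterogeneous Privacy Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users set their own privacy levels, optimal error rates are known mainly for estimating a mean. This work finds them for binary classification, for every class of at least three concepts over a countable domain, with demands that are public and independent of the data.

Suppose that user $i$ asks either for $(\epsilon_i,\delta_i)$-differential privacy with $\epsilon_i\le 1$, or for $\mu_i$-Gaussian differential privacy with $\mu_i\le1$. We show that classes of finite VC dimension fall into four types. For each type, one explicit function of the demands gives the minimax realizable error at constant confidence, up to a factor that depends only on the class. With label noise, the excess error is the larger of this rate and the heterogeneous mean-estimation rate, up to a further logarithmic factor.

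We then let users pick arbitrary trade-off functions. Every infinite sequence of such demands makes exactly one of four families learnable: no class, the classes of finite representation dimension, those of finite Littlestone dimension, or those of finite VC dimension. The learners are not claimed to be computationally efficient.

## I. Introduction

People who contribute data to a study disagree about how much privacy they need, and also about what kind. Some insist on pure Differential Privacy (DP) [2]. Some accept a small probability of failure, or a Gaussian guarantee [3]. Others publish their data. A curator would like to know what such a population can support.

Chaudhuri, Miagkov and Courtade [1] answered this for the mean of a bounded scalar under pure DP. An optimal estimator weights users by their budgets up to a saturation level, and users above that level receive extra privacy at no cost. A bounded mean, however, hardly distinguishes one privacy definition from another. Learning problems do: with a common demand, pure DP, approximate DP and non-private learning have three different sets of learnable classes [10]–[13]. This raises two questions. How do mixed demands add up in a learning problem? Can a mixture create a new notion of learnability?

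### A. Our Contribution

We answer both questions for Probably Approximately Correct (PAC) learning with a trusted curator.

For any mixture of $(\epsilon_i,\delta_i)$ and Gaussian demands with $\epsilon_i,\mu_i\le1$, we determine the minimax realizable error of every class up to a class-dependent factor (Theorem 1). The value of a user depends on the class in only four ways. For thresholds, only $\sum_i\delta_i$ counts. For Littlestone classes that pure DP cannot learn, users with pure or Gaussian demands are of no help, however numerous they are.

For arbitrary trade-off functions, we show that no new notion of learnability arises, and we give a criterion that decides which of the known ones applies (Theorem 2).

Finally, the rate of [1] reappears as the cost of label noise for every class of finite VC dimension, up to a logarithm (Theorem 3).

*Organization.* Section II defines the problem and states the results. Sections III and IV prove the upper and lower bounds. Section V treats arbitrary demands, Section VI treats label noise, and Section VII concludes.

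### B. Related Work

Individual budgets were studied in [4], [5], and optimal estimation with them in [1], [6]. Dong and Ge [7] treat Gaussian means. Cyffers and Ziani [8] bound the gain from personalization in mean estimation and leave learning tasks open.

With a common demand, private PAC learning began with [9]. Pure DP is characterized by the representation dimension [10], [11], and approximate DP by the Littlestone dimension [12], [13]. The recent preprint [15] studies how the sample complexity at a common budget depends on the class. Our question is complementary: the class is fixed and the demands vary.

Two works are closest to ours. Alon, Bassily and Moran [14] study public data together with one level of private data, and prove that $\Omega(1/\alpha)$ public examples are needed for error $\alpha$ when the Littlestone dimension is infinite. We use their dilution argument. Moran, Schefler and Shafer [16] show that many homogeneous stability notions collapse into two families, which is the spirit of Theorem 2.

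We also borrow global stability and its use in private learning from [13], and the passage from privacy to replicability by correlated sampling from [17], [18]. Release probabilities that grow as fast as privacy permits appear in [19], [20].

## II. Problem Definition and Main Result

### A. Problem Definition

The domain $\mathcal X$ is countable, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least three concepts. User $i\in[n]$ holds an example $z_i\in\mathcal X\times\{0,1\}$, drawn i.i.d. from $P$. A learner may output any $h\in\{0,1\}^{\mathcal X}$. Its error is $\mathrm{err}_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable* if its labels are given by a concept in $\mathcal H$.

**Definition 1 (Heterogeneous privacy).** A *demand* is a continuous, concave, non-decreasing $g:[0,1]\to[0,1]$ with $g(p)\ge p$ that is symmetric: $q\le g(p)$ implies $1-p\le g(1-q)$. An algorithm $M$ is $\mathbf g$-*private* if
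$$\mathbb P\{M(\mathbf z)\in O\}\le g_i\big(\mathbb P\{M(\mathbf z')\in O\}\big)$$
for every $i$, every event $O$, and all datasets $\mathbf z,\mathbf z'$ that differ only in entry $i$.

Thus $1-g$ is a symmetric trade-off function in the sense of [3]. The demands are fixed and public. Put
$$\delta_i=g_i(0),\qquad a_i=\max_p\,(g_i(p)-p),\qquad \Delta=\sum_i\delta_i,\qquad A=\sum_i a_i .$$

A demand is *standard* if it has one of two forms:

- $(\epsilon_i,\delta_i)$-DP with $\epsilon_i\le1$ and $\delta_i\in[0,1]$. Here $g_i(p)=\min\{1,\,e^{\epsilon_i}p+\delta_i,\,1-e^{-\epsilon_i}(1-\delta_i-p)\}$, and we set $\mu_i=0$. A public user has $\delta_i=1$.
- $\mu_i$-Gaussian DP with $\mu_i\le 1$. Here $g_i(p)=\Phi(\Phi^{-1}(p)+\mu_i)$, where $\Phi$ is the normal distribution function, and we set $\epsilon_i=\delta_i=0$.

In both cases $\max\{\epsilon_i/3,\mu_i/3,\delta_i\}\le a_i\le\epsilon_i+\delta_i+\mu_i$.

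For a finite set $I$ of users, let $G_I(p)$ be the least value of $g_{i_k}\circ\dots\circ g_{i_1}(p)$ over all orderings of $I$, with $G_\emptyset(p)=p$. It is continuous and non-decreasing in $p$, and non-decreasing in $I$. Moreover,
$$G_{I\cup\{i\}}(p)\le g_i(G_I(p)),\qquad G_I(p)\le p+\sum_{i\in I}a_i. \tag{1}$$
An *$s$-random subset* contains each user independently with probability $s$. A *team* is a set of users.

**Lemma 1.**

(A) Each of $(a_i/2,0)$-DP and $(0,\delta_i)$-DP implies the demand $g_i$.

(B) Privacy is preserved by post-processing, by mixing over data-independent coins, and by adaptively running private stages on disjoint teams.

(C) If $\mathbf z,\mathbf z'$ differ only within $I$, then $\mathbb P\{M(\mathbf z)\in O\}\le G_I(\mathbb P\{M(\mathbf z')\in O\})$.

*Proof.* Concavity gives $g_i(p)\ge p+a_i\min\{p,1-p\}$, and $e^{a_i/2}-1\le a_i$. Symmetry gives $g_i(1-\delta_i)=1$, so $g_i(p)\ge\min\{1,p+\delta_i\}$ by concavity. This proves (A). Part (B) follows by conditioning and Jensen's inequality. For (C), change one entry at a time. ∎

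Let $R(\mathcal H,\mathbf g)$ be the infimum of those $\alpha$ for which some $\mathbf g$-private learner has error at most $\alpha$ with probability at least $0.9$ under every realizable $P$. Define $R^{\rm ag}(\mathcal H,\mathbf g)$ in the same way, with arbitrary $P$ and the excess error $\mathrm{err}_P(h)-\inf_{c\in\mathcal H}\mathrm{err}_P(c)$.

**Definition 2.** $\mathcal H$ is *representable* if there are $p>0$ and a distribution $\pi$ on hypotheses with $\pi\{h:\mathrm{err}_P(h)\le1/4\}\ge p$ for every realizable $P$.

This is a restatement of finite probabilistic representation dimension [10]. Finite classes are representable, and representable classes have finite Littlestone dimension [11]. We use four further published results.

- **(R1)** [21] A class of VC dimension $v\ge 1$ has a non-private learner with expected error at most $2v/(m+1)$ from $m$ realizable examples.
- **(R2)** [22] If $\mathcal H$ has finite Littlestone dimension, there are finite $d,r$ and a deterministic online learner that makes at most $d$ mistakes on realizable sequences. Its predictors lie in $\mathrm{Maj}_r(\mathcal H)$, the majority votes of at most $r$ concepts.
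- **(R3)** [12] Suppose a class of Littlestone dimension $D$ is learned from $m$ examples, to error $1/16$ with probability $15/16$, under $(0.1,O(1/(m^2\log m)))$-DP. Then $m=\Omega(\log^*D)$.
- **(R4)** [23] For every $K$, an infinite class contains, on some $K$ points, all singletons, all complements of singletons, or a chain of length $K$.

### B. Main Result

For standard demands, let $\ell_i=\max\{1,\log(\epsilon_i/\delta_i)\}$, with $\ell_i=\infty$ if $\delta_i=0$. Put
$$E=\sum_i\epsilon_i,\qquad U=\sum_i\mu_i,\qquad E(L)=\sum_{i:\ell_i\le L}\epsilon_i,\qquad S=\sup_{1\le L<\infty}\frac{E(L)}{L}.$$
Each class of finite VC dimension has one of four types, and each type has an effective sample size $N_k$.

| Type $k$ | Class | Example | $N_k$ |
|---|---|---|---|
| 1 | finite | | $\Delta+E+U$ |
| 2 | infinite and representable | singletons of $\mathbb N$ | $\Delta+S+\frac{E}{\log(e+E)}+\frac{U}{\sqrt{\log(e+U)}}$ |
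| 3 | not representable, finite Littlestone dimension | lines in $\mathbb F_q^2$, over all primes $q$ [11] | $\Delta+S$ |
| 4 | infinite Littlestone dimension | thresholds on $\mathbb N$ | $\Delta$ |

If the VC dimension is infinite, then $R\ge1/8$ even without privacy.

**Theorem 1 (Minimax error).** Let $\mathcal H$ have type $k$. For every $n$ and all standard demands,
$$\frac{c}{1+N_k}\le R(\mathcal H,\mathbf g)\le\frac{C_{\mathcal H}}{1+N_k},$$
where $c>0$ is universal and $C_{\mathcal H}$ depends only on $\mathcal H$. For type 4, and for type 1 with $A$ in place of $N_1$, this holds for arbitrary demands.

In particular, with a common $(\epsilon,\delta)$ and any finite $\epsilon$, the minimax error for thresholds is $\Theta(1/(1+n\delta))$. The impossibility result (R3) assumes $\delta=O(1/(n^2\log n))$. Theorem 1 extends the impossibility to $\delta=O(1/n)$, which is the exact boundary.

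Now take an infinite sequence of arbitrary demands. Call $\mathcal H$ *learnable* if $R(\mathcal H,(g_1,\dots,g_n))\to0$. Call the sequence *explosive* if, for every $s\in(0,1]$, an $s$-random subset $I$ of $[n]$ satisfies $\sup_n\mathbb E\,G_I(0)\ge1/2$. By Lemma 1(A) and (1),
$$\sum_i\delta_i=\infty\ \Longrightarrow\ \text{explosive}\ \Longrightarrow\ \sum_ia_i=\infty .$$

**Theorem 2 (Four regimes).** For any sequence of demands, the learnable classes are exactly

1. those of finite VC dimension, if $\sum_i\delta_i=\infty$;
2. those of finite Littlestone dimension, if $\sum_i\delta_i<\infty$ and the sequence is explosive;
3. the representable ones, if the sequence is not explosive and $\sum_ia_i=\infty$;
4. none, if $\sum_ia_i<\infty$.

For the last result, let $\tau$ be the largest $t\le1$ with $t\sum_i\min\{a_i,t\}\le1$. Up to constants, $\tau^2$ is the minimax squared error found in [1] for the budgets $a_i$.

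**Theorem 3 (Label noise).** Let $\mathcal H$ have type $k$, let the demands be standard, and put $\kappa=\max\{\tau,1/(1+N_k)\}$. Then
$$c\,\kappa\le R^{\rm ag}(\mathcal H,\mathbf g)\le C_{\mathcal H}\,\kappa\log(e/\kappa).$$

*Remark 1 (The quantity $S$ is a maximum).* One might expect user $i$ to contribute $\epsilon_i/\ell_i$ in type 3. This is false. For $\epsilon_i=1$ and $\delta_i=e^{-i}$, the sum of these terms diverges, but $S=1$ and the error stays bounded away from zero.

*Remark 2 (The bound on $\epsilon_i$ is needed).* Give users $2j-1$ and $2j$ the demand $(2^j,e^{-2^j})$. The formula for $N_3$ stays bounded. Yet each pair $I$ has $G_I(0)\ge1/2$, and a random subset eventually contains a pair. The sequence is therefore explosive, and every Littlestone class is learnable.

*Remark 3 (Gain from personalization).* Non-negative numbers $b_1,\dots,b_n$ satisfy $\max_t t\,|\{i:b_i\ge t\}|\ge\sum_ib_i/(1+\log n)$. Apply this to each of $\Delta$, $E$, $U$ and $E(L)$, noting that users with $\ell_i\le L$ and $\epsilon_i\ge t$ accept $(t,te^{-L})$-DP. In Theorem 1, discarding some users and giving the rest a common guarantee then loses at most a factor $C_{\mathcal H}(1+\log n)$. This agrees with what [8] conjectures for tasks beyond mean estimation.

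## III. Upper Bound

We prove the upper bound of Theorem 1. Batches of users vote for hypotheses, a weighted count decides what is released, and a last team selects among the released hypotheses. Below, $C$ may depend on $\mathcal H$ unless it is called universal.

### A. Selection

**Lemma 2.** Suppose one of $k$ given hypotheses has error at most $\alpha$. A team with $A'=\sum_i a_i$ can privately select a hypothesis of error $O(\alpha+\log(2k)/A')$ with probability $0.99$. The constant is universal.

*Proof.* Let $Y_h=\frac14\sum_ia_i\mathbb I[h\text{ errs on }z_i]$, and select $h$ with probability proportional to $e^{-Y_h}$ [24]. This is $(a_i/2,0)$-DP for user $i$.

The good hypothesis has $Y_h\le50\alpha A'$, except with probability $1/200$. Since $1-e^{-a/4}\ge a/5$ on $[0,1]$, every $h$ has $\mathbb Ee^{-Y_h}\le e^{-A'\mathrm{err}(h)/5}$. So the selected error exceeds $t$ with probability at most $1/200+ke^{50\alpha A'-tA'/5}$. ∎

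### B. Weighted Voting

**Definition 3.** A *ramp* with floor $p$ consists of a non-decreasing $F:\mathbb R\to[0,1/2]$ and weights $0\le v_i\le\min\{1,3a_i\}$ such that
$$F(0)\le p,\qquad F(1)=1/2,\qquad F(t+v_i)\le g_i(F(t))\quad\text{for all }t,i.$$
Its *weight* is $V=\sum_iv_i$.

**Lemma 3.** For every $L\ge1$, standard demands admit

(A) a ramp with floor $0$ and weight $E(L)/(2L)$;

(B) a ramp with floor $e^{-L}$ and weight $E/L$;

(C) a ramp with floor $e^{-L}$ and weight $U/\sqrt{2L}$.

*Proof.* For $p\le q\le1/2$, the inequality $q\le e^{\epsilon}p+\delta$ implies $1-p\le e^\epsilon(1-q)+\delta$. So only the first inequality has to be checked for $(\epsilon,\delta)$ users.

For (A), take $F_L(t)=\frac12\min\{1,(e^{Lt}-1)_+/(e^L-1)\}$. Whenever $0\le Lv\le1$,
$$F_L(t+v)\le e^{Lv}F_L(t)+2Lv\,e^{-L}. \tag{2}$$
Use $v_i=\epsilon_i/(2L)$ if $\ell_i\le L$, in which case $\epsilon_ie^{-L}\le\delta_i$. Use $v_i=0$ otherwise.

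For (B), take $F(t)=\frac12\min\{1,e^{L(t-1)}\}$ and $v_i=\epsilon_i/L$. For (C), take $F(t)=\min\{\frac12,\Phi(\sqrt{2L}(t-1))\}$ and $v_i=\mu_i/\sqrt{2L}$. ∎

Let $B$ be a non-private learner on $m$ examples, let $\eta\in(0,1]$, and let $\mathcal Y$ be a countable set of hypotheses with $p|\mathcal Y|\le1$. The last condition is void if $p=0$.

> **Algorithm 1: Weighted Vote**
> 1. Sort the team by decreasing $v_i$ and cut it into consecutive batches of $m$ users. Discard any remainder.
> 2. Give each batch the least weight of its members. Let $W$ be the total batch weight.
> 3. Run $B$ independently on each batch. Let $W_h$ be the total weight of the batches that output $h$.
> 4. Output each $h\in\mathcal Y$ with probability $\rho_h=\frac\eta4F(W_h-\eta W/4)$, and output $\bot$ otherwise.

Each user after the first $m-1$ has weight at most that of the latest batch completed at or before her. Hence
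$$W\ge V/m-1. \tag{3}$$

**Lemma 4.** On every dataset $\sum_{h\in\mathcal Y}\rho_h\le3/4$, and Algorithm 1 is private. If $V\ge9m/\eta$ and $B$ outputs $h^*$ with probability at least $\eta$, then $\mathbb E\rho_{h^*}\ge\eta/16$.

*Proof.* At most $4/\eta$ hypotheses have $W_h>\eta W/4$, and the others have $F\le p$. So the sum is at most $\frac\eta4(2/\eta+1)\le3/4$.

Fix the coins of $B$ and change the example of user $i$. At most one count $W_h$ increases, and it does so by at most $v_i$. Let $O$ be an event that excludes $\bot$. Its probability can increase only if $h\in O\cap\mathcal Y$.

In that case write its old probability as $\frac\eta4f+(1-\frac\eta4)q$, where $f$ is the old value of $F$ at $h$. The first claim gives $q\in[0,1]$. The new probability is at most
$$\tfrac\eta4g_i(f)+(1-\tfrac\eta4)q\le g_i\big(\tfrac\eta4f+(1-\tfrac\eta4)q\big).$$
Events containing $\bot$ follow by taking complements and using the symmetry of $g_i$.

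Finally, (3) gives $\eta W\ge8$. The count $W_{h^*}$ has mean at least $\eta W$ and variance at most its mean. By Chebyshev's inequality it is at least $\eta W/2$ with probability at least $1/2$, and then $\rho_{h^*}=\eta/8$. ∎

**Lemma 5.** Suppose there is a ramp with floor $p$ and weight at least $820m/\eta^2$, and the outputs of $B$ lie in $\mathcal Y$. Then there is a private learner with the following property. Whenever $B$ outputs a fixed hypothesis of error at most $\alpha$ with probability at least $\eta$, this learner has error at most
$$C_*\big(\alpha+\log(2/\eta)/m\big)$$
with probability $0.98$. The constant $C_*$ is universal.

*Proof.* Greedily form $\lceil80/\eta\rceil+1$ disjoint teams, each of weight at least $9m/\eta$. Run Algorithm 1 on all but one. The fixed hypothesis is missed with probability at most $e^{-5}$. The last team has $\sum a_i\ge3m$ and applies Lemma 2 to the released hypotheses. ∎

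### C. The Four Types

**Proof of the upper bound in Theorem 1.** Errors are at most $1$, so it suffices to achieve error $C/N$ for each summand $N$ of $N_k$.

*The term $\Delta$.* Include each example independently with probability $\delta_i$, and run (R1). This is private for arbitrary demands, by Lemma 1(A). The number $m$ of included examples satisfies
$$\mathbb E\frac1{m+1}=\int_0^1\mathbb E\,t^m\,dt\le\int_0^1e^{-\Delta(1-t)}dt\le\frac1\Delta .$$
Markov's inequality gives error $C/\Delta$.

*Type 1.* Apply Lemma 2 to the list $\mathcal H$. The error is $C/A$ for arbitrary demands.

*The term $S$.* By Lemma A1 in the Appendix, there is $\eta=\eta(\mathcal H)$ such that, for every $m$, some learner on $m$ examples outputs a fixed hypothesis of error $C/m$ with probability at least $\eta$. Take ramp (A) at the best $L$, so that $V=S/2$. Apply Lemma 5 with $m=\lfloor\eta^2V/820\rfloor$. If $m=0$, then $S\le C$ and there is nothing to prove.

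*The remaining terms of type 2.* Compose the learner of Lemma A1 with the random map of Lemma A2, drawn once and shared by all batches. The range now has size at most $(2m)^C$. With probability $0.99$ over the map, the image of the fixed hypothesis still has error $C/m$.

Use ramp (B) with $L=C'\log(e+E)$, or ramp (C) with $L=C'\log(e+U)$, and choose $m$ as before. Then $m\le E$ or $m\le U$, respectively, so the range has size at most $e^L$ for a suitable $C'=C'(\mathcal H)$. Lemma 5 applies. ∎

## IV. Lower Bound

We prove the lower bound of Theorem 1. The common idea is that a region of mass $s$ is seen by an $s$-random subset $I$ of users, and that these users may be removed in the least favorable order.

Fix an example $z_0$, and let $\pi$ be the law of $M(z_0,\dots,z_0)$. Let $P_s$ draw from $P$ with probability $s$ and return $z_0$ otherwise. Then $\mathrm{err}_P\le\mathrm{err}_{P_s}/s$, and Lemma 1(C) gives
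$$\mathbb P_{\mathbf Z\sim P_s^n}\{M(\mathbf Z)\in O\}\le\mathbb E\,G_I(\pi(O)). \tag{4}$$

### A. Ordering the Users

**Lemma 6.** For arbitrary demands, if $\mathbb E\,G_I(0)\le1/2$ for an $s$-random subset $I$ and $\mathcal H$ is not representable, then $R\ge s/4$.

*Proof.* Suppose a learner has error below $s/4$ with probability $0.9$. By continuity, $\mathbb E\,G_I(p)<0.9$ for some $p>0$.

Fix $x_0$, and let $\pi_y$ be the output law when every user holds $(x_0,y)$. For a realizable $P$ with target $c$, take $z_0=(x_0,c(x_0))$, so that $P_s$ is realizable. By (4), $\pi_{c(x_0)}\{\mathrm{err}_P\le1/4\}>p$. Thus $(\pi_0+\pi_1)/2$ shows that $\mathcal H$ is representable, a contradiction. ∎

**Lemma 7.** Let the demands be standard and $sN_3\le1/4$. Write $E_I=\sum_{i\in I}\epsilon_i$ and $U_I=\sum_{i\in I}\mu_i$. Then
$$\mathbb E\,G_I(p)\le2sN_3+\mathbb E\min\big\{1,\ e^{E_I}\,\Phi(\Phi^{-1}(p)+U_I)\big\}.$$

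*Proof.* Put the Gaussian users first and the others in non-increasing order of $\ell_i$. For the latter, use $g_i(p)\le e^{\epsilon_i}p+\delta_i$. This gives
$$G_I(p)\le e^{E_I}\Phi(\Phi^{-1}(p)+U_I)+\sum_{i\in I}\delta_i\exp\Big(\sum_{j\in I,\ j\text{ after }i}\epsilon_j\Big).$$
We have $e^{\epsilon_j}-1\le2\epsilon_j$ and $2sE(\ell_i)\le2sS\ell_i\le\ell_i/2$. Hence the last sum has expectation at most
$$s\sum_{i:\delta_i>0}\delta_ie^{\ell_i/2}\le s\Big(\sqrt e\,\Delta+\sum_i\epsilon_ie^{-\ell_i/2}\Big).$$
Finally, $\sum_i\epsilon_ie^{-\ell_i/2}=\frac12\int_1^\infty E(L)e^{-L/2}\,dL\le2S$. ∎

### B. Infinite Littlestone Dimension

**Lemma 8.** For arbitrary demands, if $\mathcal H$ has infinite Littlestone dimension, then $R\ge c/(1+\Delta)$ for a universal $c>0$.

*Proof.* Put $s=1/(10(1+\Delta))$ and $\beta=1/(32C_*)$. Suppose $M$ has error at most $\beta s$ with probability $0.9$. We turn $M$ into a learner that contradicts (R3).

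*Dilution.* Choose $z_0$ such that the concepts consistent with it have infinite Littlestone dimension. Restrict these concepts, and all outputs, to a finite domain on which that dimension is at least $D$. Nothing chosen below will depend on $D$.

Let $M'$ replace each input by $z_0$ with probability $1-s$ and then run $M$. It learns the restricted class to error $\beta$ with probability $0.9$.

By continuity, there is $K\ge1$ with $g_i(p)\le Kp+\delta_i+1/n$ for all $i,p$. Condition on whether entry $i$ is replaced. For neighboring datasets this gives
$$\mathbb P\{M'(\mathbf z)\in O\}\le K\,\mathbb P\{M'(\mathbf z')\in O\}+\delta_i',$$
where $\delta_i'=s(\delta_i+1/n)$ and $\sum_i\delta_i'=0.1$.

*A bounded likelihood ratio.* Fix a realizable $P$. Let $Y=M'(\mathbf Z)$, and let $Q_j$ be the law of $Y$ given $Z_1,\dots,Z_j$. Averaging the last display gives $Q_j(O)\le KQ_{j-1}(O)+\delta_j'$.

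The set $O_j=\{y:Q_j(y)>2KQ_{j-1}(y)\}$ therefore has $Q_j(O_j)\le2\delta_j'$. Put $\Gamma=(2K)^n$. By a union bound over $j$, with probability at least $0.7$ we have both
$$\mathrm{err}_P(Y)\le\beta\qquad\text{and}\qquad Q_n(Y)\le\Gamma Q_0(Y). \tag{5}$$

*Stability.* Draw independent unit exponential variables $\xi_y$, one for each output $y$, as in [25]. Let $Y_\xi$ minimize $\xi_y/Q_n(y)$, and let $y^*$ minimize $\xi_y/Q_0(y)$. Then $Y_\xi$ can be computed from the data, whereas $y^*$ depends only on $\xi$ and $P$. For $Q_n(y),Q_0(y)>0$,
$$\mathbb P\{Y_\xi=y^*=y\mid\mathbf Z\}=\Big(\sum_{y'}\max\Big\{\frac{Q_n(y')}{Q_n(y)},\frac{Q_0(y')}{Q_0(y)}\Big\}\Big)^{-1}\ge\frac{Q_n(y)}{1+Q_n(y)/Q_0(y)} .$$
By (5), the event that $Y_\xi=y^*$ and $\mathrm{err}_P(y^*)\le\beta$ has probability at least $2\theta$, where $\theta=0.35/(1+\Gamma)$. So with probability at least $\theta$ over $\xi$, this event has conditional probability at least $\theta$.

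Draw $J=\lceil5/\theta\rceil$ shared copies of $\xi$. Let $B$ pick one of them at random and output $Y_\xi$. With probability $0.99$ over the copies, $B$ outputs a fixed hypothesis of error at most $\beta$ with probability at least $\eta=\theta/J$.

*Contradiction.* Let $B$ take $m\ge\max\{n,\log(2/\eta)/\beta\}$ examples and ignore the surplus. Consider $n'$ users with the common demand $(0.1,n'^{-3})$. Ramp (A) has weight of order $n'/\log n'$, so Lemma 5 applies once $n'$ is large.

The resulting learner has error at most $2C_*\beta=1/16$ with probability $0.97$. Since $n'$ does not depend on $D$, this contradicts (R3). ∎

### C. The Four Types

**Proof of the lower bound in Theorem 1.** Lemma 8 covers type 4. For type 3, take $s=1/(4(1+N_3))$. Lemma 7 gives $\mathbb E\,G_I(0)\le1/2$, and Lemma 6 applies.

*Type 1.* This argument holds for every class and arbitrary demands. Among three concepts, some two agree at a point $x_0$ and disagree at a point $x_1$. Let $z_0$ be $x_0$ with their common label. One label $y$ has $\pi\{h(x_1)=y\}\le1/2$.

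Let $P$ be the point mass at $(x_1,y)$, and take $s=1/(4(1+A))$. By (4) and (1), the learner is correct at $x_1$ with probability at most $3/4$. Hence $R\ge s$.

*Type 2.* Take $K=\lceil C_0(1+N_2)\rceil$ for a large universal $C_0$. Put $s=1/K$, $p=10/K$ and $\lambda=\log(1/p)$.

The definition of $N_2$ gives $E=O(N_2\lambda)$ and $U=O(N_2\sqrt\lambda)$, with universal constants. So, for large $C_0$, Markov's inequality gives $E_I\le\lambda/16$ and $U_I\le\sqrt\lambda/2$ with probability $0.9$. Also $\Phi^{-1}(p)\le-\sqrt\lambda$, and $\Phi(-\sqrt\lambda/2)\le e^{-\lambda/8}$. Lemma 7 now yields
$$\mathbb E\,G_I(p)\le2/C_0+0.1+e^{-\lambda/16}\le0.3 .$$

Long chains force a large Littlestone dimension. By (R4), after exchanging the labels if necessary, there are points $x_1,\dots,x_K$ and concepts with $c_j(x_l)=\mathbb I[j=l]$.

Give each user a uniformly random one of these points. Let $\mathbf Z^0$ label all of them $0$, and let $\mathbf Z^j$ label them by $c_j$. The two datasets differ on an $s$-random subset. Error below $1/K$ on the distribution of $\mathbf Z^j$ is the event $O_j$ that the output equals $c_j$ on all $K$ points.

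These events are disjoint, so some $j$ has $\mathbb P\{M(\mathbf Z^0)\in O_j\}\le1/K$. The conditional probability of this event given $\mathbf Z^0$ exceeds $p$ with probability at most $0.1$. Lemma 1(C) gives
$$\mathbb P\{M(\mathbf Z^j)\in O_j\}\le0.1+\mathbb E\,G_I(p)\le0.4 .$$
Hence $R\ge1/K$. ∎

## V. Arbitrary Demands

The main step in Theorem 2 is to learn Littlestone classes from any explosive sequence. Fixed batches no longer suffice, because a batch must obey its strictest member, and Remark 2 shows that the useful users may come in small, fragile groups. We therefore let all tuples of users vote.

Call a finite set $I$ *strong* if $G_I(0)\ge1/4$.

**Lemma 9.** Let the sequence be explosive. For all $n_0,m\geq 1$ and $s,\beta\in(0,1)$, there are disjoint finite teams $T_1,\dots,T_m$ of users beyond $n_0$ such that an $s$-random subset of each is strong with probability at least $1-\beta$.

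*Proof.* Choose $k$ with $(8/9)^k\le\beta/m$, and put $s'=\min\{s/(mk),1/(10n_0)\}$. For large $n$, an $s'$-random subset of $[n]$ has $\mathbb E\,G_I(0)\ge0.45$. It meets $[n_0]$ with probability at most $0.1$. So an $s'$-random subset of $(n_0,n]$ has $\mathbb E\,G_I(0)\ge1/3$, and it is strong with probability at least $1/9$.

An $(s/m)$-random subset can be coupled to contain $k$ independent such sets. It thus fails to be strong with probability at most $\beta/m$.

Color $(n_0,n]$ uniformly with $m$ colors. The failure probabilities of the $m$ color classes have expected sum at most $\beta$. Fix a coloring that attains this bound. ∎

**Lemma 10.** Let the sequence be explosive, and let $B$ be a learner on $m$ examples with countable range and finitely many coins. For any $\eta\in(0,1]$ and $n_0$, there is a private algorithm on finitely many users beyond $n_0$ with the following property. Whenever $B$ outputs $h^*$ with probability at least $\eta$, the algorithm outputs $h^*$ with probability at least $\eta/128$.

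*Proof.* Attach independent coins to every example, so that $B$ is a deterministic function of $m$ examples. Take the teams of Lemma 9 with $s=\eta2^{-m-1}$ and $\beta=2^{-m-1}$.

*The algorithm.* Each tuple in $T_1\times\dots\times T_m$ proposes the output of $B$ on its examples. Define
$$\sigma_h=\min\{G_I(0):I\subseteq T_1\cup\dots\cup T_m\text{ meets every tuple that proposes }h\}.$$
The set $\mathcal Y=\{h:\sigma_h>0\}$ has at most $N=\prod_j|T_j|$ elements.

Since $\sum_ia_i=\infty$, we can take a further team, give its users $(a_i/2,0)$-DP, and obtain from Lemma 3(B) a ramp with floor at most $1/N$ and weight at least $9m/\eta$. Compute the numbers $\rho_h$ of Algorithm 1 on this team. Output $h$ with probability $\rho_h\sigma_h$, and $\bot$ otherwise.

*Privacy.* For the further team, this is Algorithm 1 followed by post-processing.

Now change the example of a user $i\in T_j$, and use primes for the old values. If $I$ met every tuple proposing $h$ before the change, then $I\cup\{i\}$ does so afterwards. By (1), $\sigma_h\le g_i(\sigma_h')$. Since $\sum_{h\in\mathcal Y}\rho_h\le1$, concavity gives, for any event $O$ excluding $\bot$,
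$$\sum_{h\in O\cap\mathcal Y}\rho_h\sigma_h\le\sum_{h\in O\cap\mathcal Y}\rho_h\,g_i(\sigma_h')\le g_i\Big(\sum_{h\in O}\rho_h\sigma_h'\Big).$$
Symmetry covers the other events.

*Accuracy.* Call a sequence of $j\le m$ examples *promising* if a random completion makes $B$ output $h^*$ with probability at least $\eta2^{-j}$. The empty sequence is promising. If $j<m$, a fresh example extends a promising sequence to a promising one with probability at least $\eta2^{-j-1}\ge2s$.

Call a sequence of length $m$ *secure* if $B$ outputs $h^*$ on it. Call a sequence of length $j<m$ secure if the users of $T_{j+1}$ whose examples extend it to a secure sequence form a strong set. This property depends only on the sequence and on the data of $T_{j+1},\dots,T_m$.

Let $\beta_j$ be the supremum, over promising sequences of length $j$, of the probability of not being secure. Then $\beta_m=0$.

Fix a promising sequence of length $j<m$. By Markov's inequality, except with probability $2\beta_{j+1}$ over the data of $T_{j+2},\dots,T_m$, its secure extensions have measure at least $s$. In that case the users of $T_{j+1}$ who hold them contain an $s$-random subset. Hence
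$$\beta_j\le2\beta_{j+1}+\beta,\qquad\text{so}\qquad\beta_0\le2^m\beta=1/2 .$$

Suppose the empty sequence is secure and $I$ is not strong. No strong set lies inside $I$. We can therefore pick users outside $I$ from $T_1,\dots,T_m$ in turn, keeping the sequence secure. The resulting tuple avoids $I$ and proposes $h^*$.

Thus $\sigma_{h^*}\ge1/4$ with probability at least $1/2$. By independence and Lemma 4, $\mathbb E[\rho_{h^*}\sigma_{h^*}]\ge\eta/128$. ∎

**Proof of Theorem 2.** We first show that the listed classes are learnable.

In regime 1, use the term $\Delta$ of Section III-C. In regime 2, take $B$ from Lemma A1 with any $m$. Run Lemma 10 on $\lceil640/\eta\rceil$ disjoint groups of users, and apply Lemma 2 on a further team with large $\sum a_i$. The error is $C/m$ with probability $0.98$. In regime 3, give every user $(a_i/2,0)$-DP and apply Theorem 1.

All other classes are excluded: in regime 1 by their infinite VC dimension, in regime 2 by Lemma 8, in regime 3 by Lemma 6, and in regime 4 by the type 1 argument of Section IV-C. ∎

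## VI. Label Noise and Saturation

**Proof of Theorem 3.**

*Lower bound.* Clearly $R^{\rm ag}\ge R$. For the term $\tau$, we use the two-point argument of [1]. Put all mass on a point where two concepts disagree, and give it the label $1$ with probability $(1\pm t)/2$, where $t=\tau/4$. The wrong prediction has excess error $t$.

The two example distributions have total variation distance $t$ and Kullback–Leibler divergence at most $3t^2$. Switch the users with $a_i\le\tau$ one at a time, and apply Pinsker's inequality to the others. The two output laws are at distance at most
$$t\sum_{a_i\le\tau}a_i+t\sqrt{\tfrac32\,|\{i:a_i>\tau\}|}\le\frac{3t}{\tau}<0.8 .$$
The learner cannot succeed with probability $0.9$ under both, so $R^{\rm ag}\ge t$.

*Upper bound.* We may assume that $\kappa$ is below a constant depending on $\mathcal H$. Put $\lambda=\log(1/\kappa)$ and $r_i=\min\{a_i,\tau\}$, so that $\sum_ir_i=1/\tau$. Fix a concept $c^*$ of excess error at most $\kappa$.

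If $\mathcal H$ has type 3 or 4, then either $\Delta\ge1/(4\kappa)$, or $\mathcal H$ has type 3 and $E(L)\ge L/(4\kappa)$ for some $L$. By Chebyshev's inequality for a random split, the users can be divided into a *proposing* team with a quarter of this $\Delta$ or $E(L)$, and a *scoring* team with a quarter of $\sum_ir_i$. For types 1 and 2, all users score.

Let $\hat e(h)$ be the error of $h$ on the scoring team, with normalized weights $w_i\propto r_i$. Then $w_i\le4\tau r_i$ and $\sum_iw_i^2\le4\tau^2$.

*Case 1: $\mathcal H$ is representable, or $\Delta\ge1/(4\kappa)$.* We build a list of at most $\kappa^{-C}$ hypotheses. With probability $0.98$, it contains one that disagrees with $c^*$ on mass at most $C\kappa$.

If $\mathcal H$ is representable, take the range of the map in Lemma A2 with $m=\lceil1/\kappa\rceil$. Otherwise, release each proposing example with probability $\delta_i$, and keep $\lfloor1/(32\kappa)\rfloor$ of them. Run (R1) on every labeling of these points by $\mathcal H$, as in [14], [26]. Sauer's lemma bounds the size of the list.

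Select from the list with probability proportional to $\exp(-\hat e(h)/(16\kappa))$. This is $(r_i/2,0)$-DP for the scoring users. Hoeffding's inequality and a union bound give excess error $C\kappa\lambda$.

*Case 2: the proposers have $\ell_i\le L$ and $\sum_i\epsilon_i\ge L/(16\kappa)$.* Here we use a variant of the choosing mechanism [27]. Let $m=\lfloor c'/(\kappa\lambda)\rfloor$, where $c'=c'(\mathcal H)$ is small.

Each batch of $m$ proposers runs the learner of Lemma A1 on all labelings of its points by $\mathcal H$. It votes for each of the at most $K\le\kappa^{-C}$ distinct outputs. With probability at least $\eta$, these include a fixed $h^*$ of excess error $C/m$.

The class $\mathrm{Maj}_r(\mathcal H)$ has finite VC dimension. Symmetrization and chaining [28, Sec. 8.3], applied to the empirical measure with masses proportional to $w_i^2$, show that $|\hat e-\mathrm{err}_P|\le C\tau\le1/m$ on this class with probability $0.99$. Put
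$$u(h)=m\lambda\Big(\hat e(h)-\inf_{c\in\mathcal H}\hat e(c)\Big)_+ .$$
On that event $u(h^*)\le C_0\lambda$, where $C_0$ does not depend on $c'$.

Let $\Lambda=C_0\lambda+6$, $L'=L+\Lambda+\log K$ and $v_i=\epsilon_i/(8L')$. These weights sum to at least $1/(C\kappa\lambda)$, with $C$ independent of $c'$. Form weighted batches as in Algorithm 1. By (3), for small $c'$ we can keep batches of total weight $W\in[400/\eta,\,400/\eta+1]$. Sample the output in proportion to
$$\nu(h)=F_{L'}(W_h)\,e^{\Lambda-u(h)},\qquad\nu(\bot)=1 .$$

A scoring user changes $u$ by at most $2m\lambda w_i\le a_i/4$, and so has $(a_i/2,0)$-DP.

A proposer increases at most $K$ counts, each by at most $v_i$. By (2), every event satisfies
$$\nu(O)\le e^{\epsilon_i/8}\nu'(O)+\delta',\qquad\delta'=\epsilon_ie^{-L}/4\le\min\{\delta_i,\epsilon_i/4\},$$
and the same holds with the datasets exchanged. Both total masses are at least $1$, so their ratio is at most $e^{\epsilon_i/8}+\delta'\le e^{3\epsilon_i/8}$. Normalizing gives $(\epsilon_i/2,\delta_i)$-DP.

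Finally, $W_{h^*}\ge1$ with probability $0.99$ by Chebyshev's inequality, and then $\nu(h^*)\ge200$. Since $F_{L'}(t)\le t$ for $t\ge0$, the hypotheses of excess error above $C_1/m$ have total mass at most
$$KWe^{\Lambda-(C_1-2)\lambda}\le1$$
for large $C_1$. The excess error is therefore at most $C_1/m\le C\kappa\lambda$ with probability above $0.9$. ∎

*Remark 4 (Where saturation survives).* For representable classes, this learner gives every user pure DP at level at most $\tau/2$, public users included. So the saturation found in [1] persists for these classes, up to the logarithm in Theorem 3. For types 3 and 4 it fails: by Lemmas 6 and 8, replacing all demands by pure DP at any finite level forces a constant error.

## VII. Conclusion

For standard demands, four explicit quantities give the minimax realizable error of every concept class, up to a factor depending on the class. For arbitrary demands, only four notions of learnability occur.

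Three questions remain. Our constant $C_{\mathcal H}$ for types 2 and 3 is at least doubly exponential in the Littlestone dimension, and its best value is open. For these two types we have rates only for standard demands, and Remark 2 shows that the formula for $N_3$ does not extend. Lastly, we do not know for which classes the logarithm in Theorem 3 is needed.

## Appendix: Lemmas

Lemma A1 is the global stability argument of [13], run with the online learner of (R2). Lemma A2 follows the minimax argument of [11]. We include proofs of the forms used above.

**Lemma A1.** Let $\mathcal H$ have finite Littlestone dimension. There are $\eta,C>0$ such that, for every $m\geq 1$, some learner $B$ on $m$ examples has the following properties. It uses finitely many coins and has a countable range in $\mathrm{Maj}_r(\mathcal H)$. For every realizable $P$, it outputs some fixed $h^*$ with $\mathrm{err}_P(h^*)\le C/m$ with probability at least $\eta$.

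*Proof.* A *state* is a realizable sequence on which the learner of (R2) errs at every step. It has length at most $d$ and determines a predictor.

Let $k=\lfloor m/(2^{d+1}(d+1))\rfloor$. To *polish* a state, test its predictor on $k$ fresh examples. If it errs, append the first mistake and repeat. Otherwise stop. This takes at most $d+1$ rounds. Throughout, we abort if a sequence becomes unrealizable.

Procedure $\mathsf T_0$ polishes the empty state. Procedure $\mathsf T_{j+1}$ runs $\mathsf T_j$ twice, and aborts if either run aborts or the two predictors coincide. Otherwise it takes the first point where they differ and gives it a uniformly random label. It appends this example to the state that errs on it, and polishes the result. For $j\le d$, at most $m$ examples are used.

Let $p_j$ be the probability that $\mathsf T_j$ returns a state consistent with the target. Let $q_j$ be the largest probability that it returns such a state with one given predictor. Then
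$$p_0=1,\qquad p_{j+1}\ge\tfrac12p_j(p_j-q_j),\qquad p_{d+1}=0,$$
where the last equality holds because $\mathsf T_j$ returns states of length at least $j$.

As long as $q_j<p_j/2$, we have $p_{j+1}\ge p_j^2/4$. So some $j\le d$ has $q_j\ge\theta:=4^{-2^d}$. Let $h^*$ attain this $q_j$.

A polishing ends at $h^*$ with probability at most $(d+1)e^{-k\,\mathrm{err}_P(h^*)}$. Hence $k\,\mathrm{err}_P(h^*)\le\log((d+1)/\theta)$, which gives error at most $C/m$; this bound is trivial when $k=0$.

Let $B$ run $\mathsf T_j$ for a uniform $j\in\{0,\dots,d\}$, and output a fixed concept on abort. Then $\eta=\theta/(d+1)$ works. ∎

**Lemma A2.** Let $\mathcal H$ be representable, and fix $r$. For every $m\ge1$ there is a random map $h\mapsto\hat h$ on $\mathrm{Maj}_r(\mathcal H)$ whose range always has size at most $(2m)^C$, and which satisfies $\mathbb P\{\hat h(x)\ne h(x)\}\le1/m$ for all $h,x$.

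*Proof.* Take $\pi,p$ from Definition 2 and fix $c\in\mathcal H$. The probability densities with respect to $\pi$ that are bounded by $1/p$ form a convex, weak\*-compact set.

For each finitely supported distribution on $\mathcal X$, one such density has expected disagreement with $c$ at most $1/4$: condition $\pi$ on the hypotheses of error at most $1/4$. By the minimax theorem, a single density $q_c$ has disagreement probability at most $1/4$ at every point.

Draw $h_1,\dots,h_k$ from $\pi$ and uniform $u_1,\dots,u_k\in[0,1]$, where $k=\lceil3/p\rceil$. Map $c$ to the first $h_j$ with $u_j\le p\,q_c(h_j)$, or to $h_1$ if there is none. The image errs at any given point with probability at most $1/4+e^{-3}<1/3$.

A majority of $O(\log(2rm))$ independent repetitions lowers this to $1/(rm)$. For each $h\in\mathrm{Maj}_r(\mathcal H)$, fix a representation and replace each of its concepts by its image. The range has size at most $k^{O(r\log(2rm))}\le(2m)^C$. ∎
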